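# DATA-DRIVEN UNDERSMOOTHING AND HONEST ADAPTIVE INFERENCE FOR NONPARAMETRIC COINTEGRATING REGRESSIONS

Claude

*Autonomous unpublished manuscript*

A kernel confidence interval is correctly centered only if the bandwidth makes the bias negligible. How small the bandwidth must be depends on the unknown smoothness of the regression function, and with stationary data no honest interval can adapt to all degrees of smoothness. We show that a unit root removes this obstruction when the function is evaluated at the current value of the regressor. The regressor is a linear process whose innovations have a density of bounded variation. The errors have short memory and four moments, and may be endogenous. We construct a data-driven bandwidth for which the ordinary kernel $t$-ratio is asymptotically standard normal, uniformly over a Hölder ball of order $1/2$ on the line. On every smoother ball, up to the order of the kernel, the standard error is within an arbitrarily slowly diverging factor of the best rate available under known smoothness. More generally, suppose the occupation density grows like $n^\beta$, $1/2\le\beta\le1$, and coverage is required over a Hölder ball of order $r\le1$. Then adaptation to every higher smoothness is possible if, and only if, $\beta\le 2r/(2r+1)$.

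*AMS subject classifications:* Primary 62G15, 62M10; secondary 62G08.

*Keywords and phrases:* Data-driven Bandwidth Selection, Undersmoothing, Honest Confidence Intervals, Nonparametric Cointegration, Occupation Density.

## 1. Introduction

Kernel estimators of a nonlinear cointegrating relation are asymptotically mixed normal, even when the regressor is endogenous (Karlsen, Myklebust and Tjøstheim (2007), Wang and Phillips (2009)). To use this for inference, one needs a bandwidth which is small enough to eliminate the bias but not much smaller.

Bandi, Corradi and Wilhelm (2011) ask the data for exactly this: the largest bandwidth which delivers a zero-mean limit. Their randomized procedure checks whether $h^5$ times the empirical occupation density vanishes. The exponent five encodes the assumption that the function has two derivatives. If it is rougher, the interval may miss its target. If it is smoother, shorter intervals exist.

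Related work does not settle the case of unknown smoothness. Bandi, Corradi and Wilhelm (2016) and Wang and Phillips (2023) study bandwidths which are optimal for estimation. Delattre and Gaïffas (2011) adapt to unknown smoothness under martingale errors, again for estimation. Duffy (2020) obtains tests which are valid uniformly in the persistence of the regressor, under maintained smoothness conditions.

The theory for independent data suggests that the problem has no solution. Call an interval *honest* if its coverage holds uniformly over a class of functions. At a fixed point, honest intervals cannot adapt to smoothness (Low (1997)). Confidence balls which are honest at smoothness $r$ adapt only up to $2r$ (Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006)). The same limit applies to bands which cover most points (Cai, Low and Ma (2014)). The usual remedy is to exclude troublesome functions by a self-similarity condition (Picard and Tribouley (2000), Giné and Nickl (2010)). Hall and Horowitz (2013) stress the lack of effective empirical rules for undersmoothing.

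We show that nonstationarity changes the answer. The target is $f(X_n)$, the equilibrium value of the response at the latest value of the regressor. There are three results.

First, we give a bandwidth for which the usual $t$-ratio for $f(X_n)$ is asymptotically $N(0,1)$, uniformly over a whole Hölder ball of order $r\in[1/2,1]$. The rule uses neither the true smoothness, nor the persistence of the regressor, nor the dependence structure of the errors. It covers integrated, near-integrated, mildly integrated and fractional linear regressors. Under a unit root, its standard error at a function of smoothness $s$, up to the order of the kernel, is at most $n^{-s/(4s+2)}$ times an arbitrarily slowly diverging factor. A conservative version of the interval dispenses with this factor.

Second, we prove lower bounds for all honest intervals. For $r\in[1/2,1]$ and autoregressive regressors whose root approaches one at a polynomial rate, they match the upper bound.

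Third, we locate the boundary between the two regimes. If the occupation density grows like $n^\beta$ and $r\le1$, full adaptation is possible exactly when $\beta\le2r/(2r+1)$.

The mechanism is simple. A random walk visits about $\sqrt n$ unit intervals, each about $\sqrt n$ times. The variance of a local estimator is therefore at least of order $n^{-1/2}$. Its average squared bias, however, can be assessed from all $n$ observations, with error $n^{-1/2}$. Thus the $n^{-1/4}$ barrier of Li (1989) never binds. Moreover, $X_n$ is sufficiently unpredictable for an average over the visited range to control the bias at $X_n$. Most of the work lies in making this argument valid under endogeneity and in proving normality when both the bandwidth and the evaluation point are random.

Several ingredients are borrowed. Estimating a squared bias by a $U$-statistic comes from the literature on confidence balls cited above. Coverage at a random covariate value is studied, for independent data, by Lee and Barber (2021). Our Fourier bounds are in the tradition of Wang and Phillips (2009). The normality proof uses the product device of Salem and Zygmund (1954) and McLeish (1974). The lower bounds use mixtures as in Ingster and Suslina (2003), and the confounding of roughness with noise variance as in Baraud (2004).

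Section 2 describes the model. Section 3 presents the bandwidth and its properties. Section 4 gives the lower bounds and the threshold. The proofs are in Appendix A.

## 2. Nonparametric Cointegrating Regression

We observe $(X_t,Y_t)$, $t=1,\dots,n$, where
$$Y_t=f(X_t)+\sigma(X_t)\epsilon_t .$$
Let $\{\zeta_t,t\in\mathbb Z\}$ be iid random elements, let $\mathcal F_t$ be generated by $\{\zeta_i,i\le t\}$, and let $\eta_t=\eta(\zeta_t)$ be real. Fix constants $A\ge4$, $m\ge1$ and $H\in(0,1/2]$, as well as the law of $\eta_t$. Everything else may vary with $n$.

**Assumption 1.** (i) $\eta_t$ has mean zero, variance one, a finite fourth moment and a density of bounded variation.

(ii) $X_0$ is $\mathcal F_0$-measurable and $X_t-X_{t-1}=\sum_{j\ge0}\phi_j\eta_{t-j}$, with $\phi_0=1$ and $\sum\phi_j^2<\infty$. The impulse responses $a_j=\phi_0+\dots+\phi_j$ satisfy $|a_j|\le A$.

(iii) For some $\tau\in[1,n]$ and $v_k=\min(k,\tau)^H$,
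$$A^{-1}v_k^2\le\sum_{j<k}a_j^2\le \mathrm{Var}(X_k-X_0)\le Av_k^2,\qquad 1\le k\le n .$$

**Assumption 2.** (i) $\epsilon_t=\sum_{j\ge0}g_{j,t}$, where $g_{j,t}=g_j(\zeta_{t-i}:i\in B_j)$ and each $B_j\subset\{0,1,\dots\}$ has at most $m$ elements. Also, $Eg_{j,t}=0$, $\sum_j(Eg_{j,t}^4)^{1/4}\le A$ and $E\epsilon_t^2=1$.

(ii) $A^{-1}\le\sigma(x)\le A$ and $|\sigma(x)-\sigma(y)|\le A|x-y|^{1/2}$.

Assumption 2 includes absolutely summable linear processes and nonlinear moving averages of finite order. It does not require $E[\epsilon_t|X_t]=0$.

The orders of the range of the regressor and of its occupation density are, respectively,
$$R=v_n,\qquad L=n/R\ge\sqrt n .$$
Assumption 1 covers the following cases.

- *Unit root.* If $\sum|\phi_j|<\infty$ and $\sum\phi_j\ne0$, then $H=1/2$, $\tau=n$ and $R=L=\sqrt n$.
- *Autoregression.* Let $X_t=\rho X_{t-1}+\eta_t$ with $\rho\in[0,1]$, in its stationary version when $\rho<1$. Then $H=1/2$ and $\tau=\min\{n,1/(1-\rho)\}$.
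- *Fractional integration* of order $d\in(1/2,1)$. Then $H=d-1/2$, $\tau=n$ and $L=n^{3/2-d}$.

For $s>0$, the Hölder ball $\Sigma(s)$ consists of the functions $f$ such that, for each $x\in\mathbb R$, some polynomial $P_x$ of degree less than $s$ satisfies
$$|f(y)-P_x(y)|\le A|y-x|^s,\qquad |y-x|\le1 .$$
These functions may be unbounded, so linear cointegration is included.

Fix $\gamma\in(0,1]$. Let $\mathcal P_n(r)$ be the set of models satisfying Assumptions 1 and 2 with $\tau\ge n^\gamma$ and $f\in\Sigma(r)$. Let $\mathcal P_n(r,s)$ be the subset in which $f\in\Sigma(s)$ as well.

## 3. Adaptive Bandwidth Selection

The user chooses a baseline $r\in[1/2,1]$, an integer $p\ge1$ and an integer $\kappa\ge2$. The kernel $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int z^jK(z)dz=0$ for $1\le j<p$.

A *cell* is an interval $[j,j+1)$ with $j\in\mathbb Z$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For a set of dates $\mathcal S$, let $N_{\mathcal S}(x)$ count the $t\in\mathcal S$ for which $X_t$ lies in the cell of $x$. For dyadic $b$, let $\Pi_b$ be the orthogonal projection, for Lebesgue measure, onto functions which are polynomials of degree less than $p$ on each bin $[jb,(j+1)b)$. Its kernel $\Pi_b(x,y)$ is bounded by a multiple of $1/b$ and vanishes unless $x$ and $y$ share a bin.

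Put $n_1=n-\lfloor n/\kappa\rfloor$, $n_2=n-\lfloor n/\kappa^2\rfloor$ and
$$\mathcal T=\{t:\ n_1+\kappa\le t\le n_2,\ \kappa\text{ divides }n-t\}.$$
Write $N_1=N_{\{1,\dots,n_1\}}$ and $N_2=N_{\mathcal T}$. We estimate $L$ by
$$\hat L=\frac1n\sum_{t\le n_1}N_1(X_t).$$
Let $G=\{x:N_1(x)\ge\hat L/\kappa\}$. For $x\in G$, let $\bar Y(x)$ be the mean of those $Y_t$, $t\le n_1$, for which $X_t$ is in the cell of $x$. Define the residuals
$$Z_t=(Y_t-\bar Y(X_t))1\{X_t\in G\},\qquad t\in\mathcal T .$$

Let $\delta$ and $\bar h$ be the largest dyadic numbers such that
$$\delta\le(n\hat L)^{-1/(4r+1)},\qquad \frac1{\hat L\bar h}\ge\hat L^{-2p/(2p+1)}+\delta^{2r}+(\hat L/n)^2 .$$
For dyadic $h>\delta$, consider the residual moment
$$T(h)=\sum_{t\ne t'\in\mathcal T}(\Pi_\delta-\Pi_h)(X_t,X_{t'})Z_tZ_{t'},$$
and set $T(h)=0$ for $h\le\delta$. It measures the variation of $f$ at scales between $\delta$ and $h$. The selected bandwidth is
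$$\hat h=2^{-\kappa}\tilde h,\qquad \tilde h=\max\{h\le\bar h\text{ dyadic}:\ T(h)\le n/h\}.$$

The estimator and its standard error are the usual ones, computed from the full sample. With $K_t=K((X_t-X_n)/\hat h)$,
$$\hat f=\frac{\sum_{t\le n}K_tY_t}{\sum_{t\le n}K_t},\qquad \widehat{se}^{\,2}=\frac{\sum_{t\le n}K_t^2(Y_t-\hat f)^2}{(\sum_{t\le n}K_t)^2}.$$
Ratios with a zero denominator may be defined arbitrarily. Finally, let
$$\psi_n(s)=L^{-s/(2s+1)}+(nL)^{-r/(4r+1)}+R^{-1}.$$

**Theorem 1.** *Let $r\in[1/2,1]$, and let $\kappa=\kappa_n\to\infty$ with $\kappa_n\le\log\log n$ for large $n$. Then:*

*(a)* $\displaystyle \sup_{\mathcal P_n(r)}\ \sup_z\left|P\left(\frac{\hat f-f(X_n)}{\widehat{se}}\le z\right)-\Phi(z)\right|\to0$, *where $\Phi$ is the standard normal distribution function;*

*(b)* $\displaystyle \sup_{r\le s\le p}\ \sup_{\mathcal P_n(r,s)}P\left(\widehat{se}>2^{\kappa}\psi_n(s)\right)\to0$.

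**Remark 1.** Under a unit root, the last two terms of $\psi_n(s)$ are at most $n^{-1/4}$, so $\psi_n(s)\asymp n^{-s/(4s+2)}$. With $r=1/2$ and $p\ge2$, the interval $\hat f\pm1.96\,\widehat{se}$ has limiting coverage 95% over all of $\Sigma(1/2)$. Yet its length is essentially $n^{-1/5}$ whenever $f$ happens to lie in $\Sigma(2)$.

The factor $2^\kappa$ may diverge as slowly as desired. If conservative coverage suffices, it can be replaced by a constant.

**Theorem 2.** *Let $r\in[1/2,1]$ and $\alpha\in(0,1)$. For every sufficiently large fixed $\kappa$, the interval $\mathcal C_n=[\hat f-\kappa\,\widehat{se},\hat f+\kappa\,\widehat{se}]$ satisfies*
$$\limsup_n\sup_{\mathcal P_n(r)}P(f(X_n)\notin\mathcal C_n)\le\alpha,$$
$$\limsup_n\sup_{r\le s\le p}\sup_{\mathcal P_n(r,s)}P\left(|\mathcal C_n|>\kappa2^{\kappa+1}\psi_n(s)\right)\le\alpha .$$

**Remark 2.** These results are asymptotic and do not prescribe a numerical value of $\kappa$. The value needed in Theorem 2 depends on $\alpha$, on $p$ and $K$, and on the constants defining the model class. Smoothness is measured uniformly over the line. Nonparametric autoregressions, in which $f$ also drives the regressor, are not covered.

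## 4. The Limits of Bias Correction

The three terms of $\psi_n(s)$ are the costs of estimating $f$, of verifying that the bias is small, and of endogeneity. None can be removed. In this section we fix a sequence of regressors satisfying Assumption 1, with any $\tau\in[1,n]$, so stationarity is allowed. Intervals may depend on the law of the regressor.

Call $\mathcal C_n$ *$\alpha$-honest* if $\limsup_n\sup P(f(X_n)\notin\mathcal C_n)\le\alpha$. The supremum is over $f\in\Sigma(r)$ and all errors satisfying Assumption 2. Write $\sup_{(s)}$ for the same supremum restricted to $f\in\Sigma(r)\cap\Sigma(s)$.

**Theorem 3.** *Let $0<r\le1$ and $s\ge r$, and let $\mathcal C_n$ be $\alpha$-honest. For every $\varsigma>0$ there is $c>0$ such that*
$$\liminf_n\ \sup\nolimits_{(s)}P(|\mathcal C_n|\ge c\,\ell_n)\ge1-2\alpha-\varsigma\tag{1}$$
*in each of the following cases:*

*(a) $\ell_n=L^{-s/(2s+1)}$. Here coverage is needed only over $\Sigma(r)\cap\Sigma(s)$.*

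*(b) $\ell_n=(nL)^{-r/(4r+1)}$ if $r\ge1/2$, and $\ell_n=(nL)^{-r/(4r+1)}/\sqrt{\log n}$ if $r<1/2$.*

*(c) $\ell_n=1/R$, if the regressor is the autoregression of Section 2 with $1-\rho\ge1/n$.*

*(d) $\ell_n=L^{-r/(2r+1)}$, if $\mathcal C_n$ is instead $\alpha$-honest for $f(x)$ at a fixed point $x$.*

Parts (a), (b) and (d) use only iid Gaussian errors which are independent of the regressor. By (a), the rate $L^{-s/(2s+1)}$ cannot be improved even when $s$ is known. By (d), which is the argument of Low (1997), no degree of persistence permits adaptation at a fixed point.

Say that a rate $\ell_n$ is *attainable at smoothness $s$* if, for every $\alpha>0$, there are a constant $C$ and $\alpha$-honest intervals for $f(X_n)$ with $\limsup_n\sup_{(s)}P(|\mathcal C_n|>C\ell_n)\le\alpha$.

**Theorem 4.** *(a) Let $0<r\le1$ and $L\asymp n^\beta$, with $1/2\le\beta\le1$. The rate $L^{-s/(2s+1)}$ is attainable at every smoothness $s\ge r$ if, and only if,*
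$$\beta\le\frac{2r}{2r+1}.$$
*In that case, for each $p$, a single interval attains it for all $s\in[r,p]$.*

*(b) Let $r\in[1/2,1]$ and $s\ge r$, and let the regressor be the autoregression of Section 2 with $0\le1-\rho\le n^{-\gamma}$. Then $\ell_n$ is attainable at smoothness $s$ if, and only if, $\liminf_n\ell_n/\psi_n(s)>0$.*

**Remark 3.** Under a unit root, $1/2$ is the smallest baseline which permits full adaptation. Under a Lipschitz baseline, full adaptation is possible for $\rho=1-n^{-u}$ exactly when $u\ge2/3$, and for fractional regressors exactly when $d\ge5/6$. Under stationarity, Theorem 3(b) gives the familiar exponent $2r/(4r+1)$, which rules out adaptation beyond $s=2r$.

## APPENDIX A: PROOFS

Until the proof of Theorem 2, we work under the conditions of Theorem 1, with $n$ large, along an arbitrary sequence of models and of values of $s$. This yields the stated uniformity. Constants $C,c>0$ depend only on the fixed quantities. We write $U\preceq V$ if $U=O_p(\kappa^CV)$ for some $C$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and $I$ denotes a cell.

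The sequence $v_k$ is nondecreasing and $v_k/\sqrt k$ is nonincreasing. Hence, with $\mu=\sum_{k\le n}v_k^{-3}\ge1$,
$$\sum_{j\le k}v_j^{-1}\le2k/v_k,\qquad \mu\le C(\log n+L/R^2),\qquad\mu\le CL/R.\tag{2}$$
For the second bound, split the sum at $\tau$. For the third, use $v_k\ge\max\{1,R\sqrt{k/n}\}$.

**Lemma 1.** *Let $\chi$ be the characteristic function of $\eta_t$, and put $\Psi_{k,B}(z)=\prod_{0\le j<k,\,j\notin B}|\chi(a_jz)|$. There is a constant $k_0$ such that, if $\min(k,\tau)\ge k_0$ and $|B|\le4m$, then $\sum_{j<k,j\notin B}a_j^2\ge v_k^2/(2A)$ and*
$$\int|z|^q\Psi_{k,B}(z)dz\le Cv_k^{-1-q},\qquad q=0,\dots,4 .$$
*For all $1\le k\le t$ and all $\tau\ge1$, the density of $X_t$ given $\mathcal F_{t-k}$ is bounded by $C/v_k$ and has total variation at most $C$.*

*Proof.* We have $|\chi(z)|^2=1-z^2+o(z^2)$ near zero, $|\chi|<1$ elsewhere, and $|\chi(z)|\le C/|z|$. Thus $|\chi(z)|\le(1+z^2)^{-\theta}$ for some $\theta>0$. By Bernoulli's inequality,
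$$|\chi(a_jz)|\le(1+A^2z^2)^{-\theta a_j^2/A^2}.$$
The retained $a_j^2$ sum to at least $v_k^2/A-4mA^2\ge v_k^2/(2A)$ when $k_0$ is large. So $\Psi_{k,B}(z)\le(1+A^2z^2)^{-cv_k^2}$, and rescaling $z$ by $v_k$ gives the integrals.

The density bound follows by Fourier inversion if $\min(k,\tau)\ge k_0$. In the remaining case, and for the total variation, it suffices that $\eta_t$ enters $X_t$ with coefficient one. Q.E.D.

Let $k\in\{1,\kappa\}$, and let $\mathcal S\subset\{k,\dots,n\}$ have elements at least $k$ apart. For integrable variables $w_t$, let $\lambda_t^w$ be the density of the signed measure $E[w_t1\{X_t\in dy\}|\mathcal F_{t-k}]$, and put $\Lambda^w=\sum_{t\in\mathcal S}\lambda_t^w$. By the Cauchy–Schwarz inequality, $(\lambda^w_t)^2\le\lambda_t^{w^2}\lambda_t^1$. Therefore
$$E\|\lambda_t^w\|^2\le CEw_t^2.\tag{3}$$

**Lemma 2.** *(i)* $E\|\Lambda^1-N_{\mathcal S}\|^2+E\|\Lambda^\epsilon\|^2+E\|\Lambda^{\epsilon^2-1}\|^2\le C|\mathcal S|\mu$.

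*(ii)* $E\|\Lambda^1\|^2+E\|N_{\mathcal S}\|^2\le C|\mathcal S|L$.

*(iii) If $k=\kappa$, the weak derivatives satisfy* $E\|(\Lambda^1)'\|^2+E\|(\Lambda^\epsilon)'\|^2\le C|\mathcal S|\mu$.

*Proof.* We use Plancherel's identity. The Fourier transform of $\lambda_t^w$ is $\hat\lambda_t(z)=E[w_te^{izX_t}|\mathcal F_{t-k}]$. For $t'<t$ in $\mathcal S$,
$$E\big[\hat\lambda_t(z)\overline{\hat\lambda_{t'}(z)}\big]=E\big[w_tw^\circ_{t'}e^{iz(X_t-X^\circ_{t'})}\big],\tag{4}$$
where $\circ$ means that $\zeta_i$, $t'-k<i\le t'$, are replaced by independent copies. The difference $X_t-X_{t'}^\circ$ is a linear form in independent innovations, with coefficients bounded by $2A$. For $t'<i\le t$, the coefficient of $\eta_i$ is $a_{t-i}$.

Let $w=\epsilon$ or $w=\epsilon^2-1$. In both cases $w_t=\sum_jw_{j,t}$, where each term is centered and depends on at most $2m$ of the $\zeta$'s, and the numbers $c_j=(Ew_{j,t}^2)^{1/2}$ have a bounded sum. Suppose $t-t'\ge k_0$, and consider the contribution of $w_{j,t}w^\circ_{l,t'}$ to (4).

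If the two factors involve disjoint dates, the expectation factorizes. Centering gives $|Ew_{j,t}e^{izU}|\le c_j|z|(EU^2)^{1/2}$ for any $U$. So the contribution is at most $Cc_jc_lz^2\Psi_{t-t',B}(z)$ for some $|B|\le2m$. Its integral against $1+z^2$ is at most $Cc_jc_lv_{t-t'}^{-3}$.

If the dates overlap, the contribution is at most $c_jc_l\Psi_{t-t',B}(z)$, and the integral is at most $Cc_jc_l$. For given $j,l,t$, this happens for at most $4m^2$ values of $t'$. In total, the pairs with $t-t'\ge k_0$ contribute at most $C|\mathcal S|\mu$.

For $w=1$, (4) is bounded by $\Psi_{t-t',\emptyset}(z)$. These pairs then contribute at most $C|\mathcal S|L$ with weight one, and at most $C|\mathcal S|\mu$ with weight $z^2$.

With a bounded weight, the pairs with $|t-t'|<k_0$ contribute at most $C|\mathcal S|$, by (3). If $k=\kappa\ge k_0$, these pairs are diagonal, and
$$\big|E[w_{j,t}e^{izX_t}|\mathcal F_{t-k}]\big|\le E[|w_{j,t}|\,|\mathcal F_{t-k}]\,\Psi_{k,B}(z).$$
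By Minkowski's inequality, they contribute at most $C|\mathcal S|$ with weight $z^2$ too. The same holds for $w=1$.

It remains to compare $\Lambda^1$ with $N_{\mathcal S}$. If $\bar\Lambda$ is the cellwise average of $\Lambda^1$, then
$$\|\Lambda^1-\bar\Lambda\|^2\le\int_{-1}^1\|\Lambda^1(\cdot+y)-\Lambda^1\|^2dy\le C\int\min(1,z^2)|\hat\Lambda^1(z)|^2dz,$$
which has mean at most $C|\mathcal S|\mu$. On each cell, $N_{\mathcal S}-\bar\Lambda$ is a sum of martingale differences, so $E\|N_{\mathcal S}-\bar\Lambda\|^2\le|\mathcal S|$. Since $\mu\le CL$, all the claims follow. Q.E.D.

**Lemma 3.** *(i) $\hat L/L$ and $L/\hat L$ are $O_p(1)$.*

*(ii) Let $\pi$ be the density of $X_n$ given $\mathcal F_{n_2}$, and $\bar\pi$ its cellwise average. Then $\pi\le C\kappa/R$, and $\int|\pi-\bar\pi|$ is bounded by a deterministic null sequence.*

*(iii) $N_{\{1,\dots,n\}}(X_n)/L$, $L/N_1(X_n)$ and $L/(\kappa^2N_2(X_n))$ are $O_p(1)$.*

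*Proof.* (i) Since $n\hat L=\|N_1\|^2$, the upper bound follows from Lemma 2(ii). Next, $P(|X_t-X_0|>uR)\le A/u^2$. With probability at least $1-4A/u^2$, therefore, at least $n/4$ of the first $n_1$ observations lie in $2uR+2$ cells. On this event, $\|N_1\|^2\ge n^2/(16(2uR+2))$.

(ii) Let $v=v_{n-n_2}\ge R/(2\kappa)$, so that $v\to\infty$. Lemma 1 gives $\pi\le C/v$ and $|\pi'|\le C/v^2$. The variance of $\pi$ is at most $Av^2$. Hence $\int|\pi-\bar\pi|\le Cu/v+2A/u^2$ for every $u\ge1$.

(iii) The first claim follows from $P(|X_n-X_{n-j}|\le1)\le C/v_j$ and (2). For the others, fix $\varsigma\in(0,1)$, take integers $q,J$ with $2Jq\le n$, and put
$$\nu_t=\#\{1\le j\le J:|X_{t-jq}-X_t|\le\varsigma\}.$$
By stationarity of the increments, $\nu_t$ has the same law at the $J$ dates $t=n,n-q,\dots,n-(J-1)q$. At each of them, $|X_t-X_n|\le uv_{Jq}$ except with probability $A/u^2$. An interval of length $\varsigma$ contains $X_t$ for at most $y+1$ of those dates with $\nu_t<y$, since each visit counts all the earlier ones. Consequently,
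$$P(\nu_n<y)\le A/u^2+(y+1)(2uv_{Jq}/\varsigma+1)/J .$$
Thus $J/(v_{Jq}\nu_n)=O_p(1)$ whenever $J/v_{Jq}\to\infty$.

For $g\le Jq$, the lags $jq\le g$ contribute to $E\nu_n$ at most
$$\frac{Cg}{qv_g}\le C\Big(\frac g{Jq}\Big)^{1/2}\frac J{v_{Jq}}.$$
They can therefore be discarded if $g=o(Jq)$. Apply this with
$$(q,J,g)=(1,\lfloor n/2\rfloor,n-n_1)\quad\text{and}\quad(q,J,g)=(\kappa,\lfloor(n-n_1)/\kappa\rfloor-1,n-n_2).$$
The remaining visits are counted by $N_1(X_n)$ and $N_2(X_n)$, respectively, unless $X_n$ is within $\varsigma$ of an integer. By (ii), that event has probability at most $2\varsigma+o(1)$, and $\varsigma$ is arbitrary. Q.E.D.

By Lemma 3(i), $1/(L\bar h)$ has exact probability order $\psi_n(p)^2$. Together with (2) and $L\ge\sqrt n$, this gives
$$n\mu+n\log^2n+\sqrt{nL/\delta}=O_p(n/\bar h).\tag{5}$$

**Lemma 4.** *Let $\mathcal B(h)=\|1_GN_2(\Pi_\delta-\Pi_h)f\|^2$. There is $W\preceq1$ such that, simultaneously for all dyadic $h>\delta$,*
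$$|T(h)-\mathcal B(h)|\le\mathcal B(h)/2+Wn/\bar h .$$

*Proof.* We first bound $\Gamma=1+\sup_G|f-\bar Y|$. Take $\mathcal S=\{1,\dots,n_1\}$ and $k=1$. The sum $\sum_{t\le n_1}\sigma(X_t)\epsilon_t1\{X_t\in I\}$ is a martingale plus $\int_I\sigma\Lambda^\epsilon$. By Lemma 2 and (2), its squares, summed over $I$, have mean at most $Cn\mu\le CL^2$. On $G$ we have $N_1\ge\hat L/\kappa$, and $f$ varies by at most $A$ on a cell. Hence $\Gamma=O_p(\kappa)$.

The quantities $\Gamma,G,\bar Y,\delta$ are $\mathcal F_{n_1}$-measurable, and $|Z_t|\le C\Gamma(1+|\epsilon_t|)$. In the moment bounds below we divide $Z_t$ by $\Gamma$ without changing notation. This costs only a power of $\kappa$. Since $\delta\ge n^{-2/3}/2$, only $O(\log n)$ dyadic scales occur.

Now take $\mathcal S=\mathcal T$ and $k=\kappa$. Then
$$\Lambda^Z=1_GN_2(f-\bar Y)+F,\qquad F=1_G\{(f-\bar Y)(\Lambda^1-N_2)+\sigma\Lambda^\epsilon\}.$$
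On each cell of $G$, the functions $f-\bar Y$ and $\sigma$ are bounded by $C\Gamma$ and are Hölder of order $1/2$. Lemma 2 and Poincaré's inequality on each bin give
$$\|F\|^2+\sup_bb^{-1}\|F-\Pi_bF\|^2\preceq n\mu.\tag{6}$$

Define the martingale differences $D_t^b=Z_t\Pi_b(X_t,\cdot)-\Pi_b\lambda_t^Z$. Let $D^b=\sum_tD_t^b$ and $U_b=\sum_{t\ne t'}\langle D_t^b,D_{t'}^b\rangle$. Put $Q=\Pi_\delta-\Pi_h$, $D=D^\delta-D^h$ and $\Theta_t=Q\lambda_t^Z$. Since $Q$ is a projection,
$$T(h)=\|Q\Lambda^Z\|^2+2\langle Q\Lambda^Z,D\rangle+U_\delta-U_h-\sum_t\{2Z_t\Theta_t(X_t)-\|\Theta_t\|^2\}.\tag{7}$$
Moreover, $Q\Lambda^Z=1_GN_2Qf+QF$, because $Q$ acts cell by cell and annihilates constants.

*The first and last terms of (7).* The first differs from $\mathcal B(h)$ by at most $\mathcal B(h)/4+5\|F\|^2$. By (3) and the bounded conditional density, $E\Theta_t(X_t)^2\le CE\|\Theta_t\|^2\le C$. So the last term is $\preceq n\log n$, uniformly in $h$.

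*The cross term.* We have $E\|D^b\|^2\le Cn/b$. By (6), uniformly in $h$,
$$|\langle QF,D\rangle|\le\sum_{\delta<b\le h}\|F-\Pi_bF\|\,\|D^{b/2}\|\preceq n\sqrt\mu\,\log n\le n\mu+n\log^2n .$$
Next, let $e_I=1_IQf/\|1_IQf\|$, with $0/0=0$. By the Cauchy–Schwarz inequality,
$$2|\langle1_GN_2Qf,D\rangle|\le\mathcal B(h)/4+4\sum_I\langle e_I,D\rangle^2 .$$
The function $e=\sum_Ie_I^2$ is $\mathcal F_{n_1}$-measurable and has integral at most one on each cell. Martingale orthogonality gives
$$E\sum_I\langle e_I,D\rangle^2\le C\sum_tE[(1+\epsilon_t^2)e(X_t)].$$
Given $j$ and $l$, Lemma 1 supplies a lag $i<k_0$ outside $B_j\cup B_l$ with $|a_i|\ge c$. Conditionally on all the $\zeta$'s except $\zeta_{t-i}$, the density of $X_t$ has total variation at most $C$. Its suprema over the cells thus have a bounded sum. It follows that $E[|g_{j,t}g_{l,t}|e(X_t)]\le CE|g_{j,t}g_{l,t}|$, and likewise $Ee(X_t)\le C$. Hence $\sum_I\langle e_I,D\rangle^2\preceq n\log n$, uniformly in $h$.

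*The degenerate terms.* Fix $b$. Let $M_t=\sum_{t'<t}D^b_{t'}$ and $M^*(y)=\max_t|M_t(y)|$. Then $U_b/2=\sum_t\langle M_t,D_t^b\rangle$ is a martingale, so
$$EU_b^2\le4E\int(M^*)^2\Lambda^{Z^2}\le4\Big(\int EM^*(y)^4dy\Big)^{1/2}\big(E\|\Lambda^{Z^2}\|^2\big)^{1/2}.$$
Since $0\le\Lambda^{Z^2}\le C(2\Lambda^1+\Lambda^{\epsilon^2-1})$, Lemma 2 gives $E\|\Lambda^{Z^2}\|^2\le CnL$.

For a martingale, the fourth moment of the maximum is at most $C$ times the sum of the second moment of the predictable variation and the fourth moments of the increments (Hall and Heyde (1980), Theorem 2.11). Here the predictable variation at $y$ is at most $C/b$ times the average of $\Lambda^{Z^2}$ over the bin of $y$. Therefore
$$\int EM^*(y)^4dy\le C(nL/b^2+n/b^3).$$
Let $\delta_0=\varsigma(nL)^{-1/(4r+1)}$ for fixed $\varsigma>0$. Because $r\ge1/2$ and $L^2\ge n$, we have $L\delta_0\ge\varsigma$. Thus $EU_b^2=O(nL/b)$ uniformly in $b\ge\delta_0$, and $\sum_{b\ge\delta_0}E|U_b|=O(\sqrt{nL/\delta_0})$. By Lemma 3(i), $\max_{b\ge\delta}|U_b|\preceq\sqrt{nL/\delta}$.

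Collecting the bounds and using (5) proves the lemma. Q.E.D.

**Lemma 5.** *Let $G^*=G\cap\{N_2\ge L/\kappa^3\}$. Then $P(X_n\in G^*)\to1$ and*
$$\|1_{G^*}(f-\Pi_{\tilde h}f)\|^2\preceq R/(L\tilde h).\tag{8}$$
*If $f\in\Sigma(s)$ with $r\le s\le p$, then also*
$$1/(L\tilde h)\preceq\psi_n(s)^2.\tag{9}$$

*Proof.* The first claim follows from Lemma 3. The measure of $G$ is at most $\kappa n/\hat L\preceq R$. Hence
$$\|1_G(f-\Pi_\delta f)\|^2\preceq R\delta^{2r}\preceq R/(L\bar h).$$
This proves (8) when $\tilde h\le\delta$. Otherwise, Lemma 4 gives $\mathcal B(\tilde h)\le2(1+W)n/\tilde h$, so
$$\|1_{G^*}(\Pi_\delta-\Pi_{\tilde h})f\|^2\le\kappa^6L^{-2}\mathcal B(\tilde h)\preceq R/(L\tilde h),$$
and (8) follows again.

If $f\in\Sigma(s)$, then $\mathcal B(h)\le A^2h^{2s}\|N_2\|^2\le W'nLh^{2s}$, where $1\le W'=O_p(1)$. By Lemma 4, $T(h)\le n/h$ for every dyadic
$$h\le\min\{\bar h/(2W+1),\,(3W'L)^{-1/(2s+1)}\}.$$
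This proves (9). Q.E.D.

**Proof of Theorem 1.** Apply (9) with $s=r$, and recall the definition of $\bar h$ and the bound $R\ge n^{\gamma H}$. For some $c>0$, with probability tending to one, $\hat h$ belongs to
$$\mathcal H=\{h\text{ dyadic}:n^c/L\le h\le n^{-c}\}.$$
By (5), $\mu\hat h=O_p(2^{-\kappa})$. Note that $\hat h$ is $\mathcal F_{n_2}$-measurable. Lemma 3(ii) implies that, for any nonnegative $\mathcal F_{n_2}$-measurable random function $\varphi$,
$$\int\varphi\preceq2^{-\kappa}R\quad\Longrightarrow\quad\varphi(X_n)=o_p(1).\tag{10}$$
It also shows that $X_n$ is within $\hat h$ of the grid $\tilde h\mathbb Z\supset\mathbb Z$ with probability at most $2^{1-\kappa}+o(1)$.

Put
$$\xi_t(x)=K\Big(\frac{X_t-x}h\Big)(Y_t-f(x)),\qquad\Delta_h(x)=\int K(z)\{f(x+hz)-f(x)\}dz.$$
Then $|\xi_t(x)|\le C(1+|\epsilon_t|)1\{|X_t-x|\le h\}$. From now on $k=1$. If $x$ is farther than $h$ from $\mathbb Z$,
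$$\sum_{t\in\mathcal S}\xi_t(x)=M_{\mathcal S}(x)+hN_{\mathcal S}(x)\Delta_h(x)+\Xi_{\mathcal S}(x),\tag{11}$$
where $M_{\mathcal S}=\sum_{t\in\mathcal S}(\xi_t-E[\xi_t|\mathcal F_{t-1}])$ and
$$\Xi_{\mathcal S}(x)=\int K\Big(\frac{y-x}h\Big)\big\{(f(y)-f(x))(\Lambda^1-N_{\mathcal S})(y)+\sigma(y)\Lambda^\epsilon(y)\big\}dy .$$
These quantities are defined for fixed $h$ and then evaluated at $\hat h$. By Young's inequality, for all $h\le1$ simultaneously,
$$\|\Xi_{\mathcal S}\|\le Ch(\|\Lambda^1-N_{\mathcal S}\|+\|\Lambda^\epsilon\|).\tag{12}$$

*Step 1: the bias.* The kernel reproduces polynomials of degree less than $p$. So, at points of $G^*$ farther than $\hat h$ from $\tilde h\mathbb Z$, the value of $\Delta_{\hat h}$ is unchanged when $f$ is replaced by $1_{G^*}(f-\Pi_{\tilde h}f)$. After this replacement, Young's inequality and (8) give $L\hat h\|\Delta_{\hat h}\|^2\preceq2^{-\kappa}R$. By (10) and Lemma 3(iii),
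$$\hat hN_{\{1,\dots,n\}}(X_n)|\Delta_{\hat h}(X_n)|=o_p\big((L\hat h)^{1/2}\big).$$
For $\mathcal S=\{1,\dots,n_2\}$, (12) and Lemma 2 give $\|\Xi_{\mathcal S}\|^2/(L\hat h)=O_p(R\mu\hat h)=O_p(2^{-\kappa}R)$. Hence $\Xi_{\mathcal S}(X_n)=o_p((L\hat h)^{1/2})$ as well.

*Step 2: the latest observations.* Let $\mathcal S_j=\{t>n_2:2^j\le n-t<2^{j+1}\}$ for $1\le2^j<n-n_2$. At these dates $\hat h$ is already known. Martingale orthogonality, (12) and Lemma 2 give
$$E\big[\hat h^{-1}\|M_{\mathcal S_j}+\Xi_{\mathcal S_j}\|^2;\ \mu\hat h\le1\big]\le C2^j .$$
Both functions are $\mathcal F_{n-2^j}$-measurable. Given that $\sigma$-field, $X_n$ has density at most $C/v_{2^j}$. Also, $2^j/(Lv_{2^j})\le(2^j/n)^{1/2}$. Therefore
$$\sum_jE\big[(L\hat h)^{-1/2}|(M_{\mathcal S_j}+\Xi_{\mathcal S_j})(X_n)|;\ \mu\hat h\le1\big]\le C\sum_j(2^j/n)^{1/4}\le C\kappa^{-1/2}.$$
The same conditioning shows that
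$$E\Big[(L\hat h)^{-1}\sum_{n_2<t<n}(1+\epsilon_t^2)1\{|X_t-X_n|\le\hat h\}\Big]\le C/\kappa .$$
The date $t=n$ contributes $O_p(1)$ to each sum, while $L\hat h\to\infty$ in probability. Thus the dates after $n_2$ are negligible. In Steps 3 and 4, all sums run over $t\le n_2$, and $N=N_{\{1,\dots,n_2\}}$.

*Step 3: laws of large numbers.* Let $(\mathcal K,w)$ be one of $(K,1)$, $(K^2,1)$ and $(K^2,\epsilon^2)$. We claim that
$$\frac1{L\hat h}\sum_t\mathcal K\Big(\frac{X_t-X_n}{\hat h}\Big)w_t=\frac{N(X_n)}L\int\mathcal K+o_p(1).\tag{13}$$
Consider the left side as a function of the evaluation point $x$, with $h$ fixed. The squared norm of its martingale part has mean at most $CR/(Lh)$. These bounds sum over $\mathcal H$ to $O(Rn^{-c})$.

At points farther than $h$ from $\mathbb Z$, the compensator differs from $(N(x)/L)\int\mathcal K$ by
$$(Lh)^{-1}\int\mathcal K((y-x)/h)(\Lambda^w-N)(y)dy.$$
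By Young's inequality and Lemma 2, this function has squared norm $O_p(R\mu/L)$, uniformly in $h$. By (2), $\mu/L$ is polynomially small. Now (10) proves (13).

Let $V=(N(X_n)/L)\int K^2$. By Lemma 3, $V$ and $1/V$ are $O_p(1)$. Within the kernel window,
$$|Y_t-f(x)-\sigma(x)\epsilon_t|\le Ch^{1/2}(1+|\epsilon_t|).$$
So (13) yields
$$(L\hat h)^{-1}\sum_t\xi_t(X_n)^2=\sigma^2(X_n)V+o_p(1).\tag{14}$$

*Step 4: normality.* Put
$$d_t(x)=\frac{\xi_t(x)-E[\xi_t(x)|\mathcal F_{t-1}]}{\sigma(x)\sqrt{Lh}},\qquad S(x)=\sum_td_t(x).$$
For fixed $h$, the bound on $|\xi_t|$, together with Young's inequality and (3) for the second sum, gives
$$\sum_tE\Big(\int|d_t|\Big)^2+\frac1{Lh}\sum_tE\big\|E[\xi_t|\mathcal F_{t-1}]\big\|^2\le CRh,\qquad\sum_tE\int d_t^4\le\frac{CR}{Lh}.\tag{15}$$
Both bounds sum over $\mathcal H$ to $O(Rn^{-c})$. By (10) and (14), at $h=\hat h$,
$$\max_t|d_t(X_n)|=o_p(1),\qquad\sum_td_t(X_n)^2=V+o_p(1).\tag{16}$$

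Draw $X^*$ uniformly from the cell of $X_n$, using independent randomness. Given $\mathcal F_{n_2}$, it has density $\bar\pi$. By Lemma 3(ii), the joint laws of $(\{\zeta_t\}_{t\le n_2},X_n)$ and $(\{\zeta_t\}_{t\le n_2},X^*)$ differ by $o(1)$ in total variation. Hence (16) holds at $X^*$, and it suffices to find the limit of $S(X^*)/\sqrt V$.

Let $\mathcal A$ be generated by $\mathcal F_{n_2}$ and the cell of $X_n$. Then $V$ is $\mathcal A$-measurable. Fix $\theta\in\mathbb R$ and $u>1$, and define
$$\Omega(x)=\prod_t\Big(1+i\theta d_t(x)1\Big\{\sum_{t'<t}d_{t'}(x)^2\le u\Big\}\Big).$$
Whenever the indicator at $t$ equals one, the product over earlier dates has modulus at most $e^{\theta^2u/2}$. For fixed $h$, therefore, $\int_I(\Omega-1)$ is a martingale with increments bounded by $C_{\theta,u}\int_I|d_t|$. By (15),
$$\sum_{h\in\mathcal H}\sum_IE\Big|\int_I(\Omega-1)\Big|^2=O(Rn^{-c}).$$
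This bound covers all candidate bandwidths at once, so the dependence of $\hat h$ on the errors does no harm. Applying (10) to cellwise averages gives, at $h=\hat h$,
$$E[\Omega(X^*)|\mathcal A]=1+o_p(1).\tag{17}$$
In addition, $|\Omega|\le C_{\theta,u}(1+\max_t|d_t|)$. Applying (10) to the cellwise average of $\sum_td_t^4$ gives $E[|\Omega(X^*)|^2|\mathcal A]=O_p(1)$.

We have $\log(1+iy)=iy+y^2/2+O(|y|^3)$ near zero. On $\{V\le u-1\}$, (16) thus implies
$$\Omega(X^*)-\exp\{i\theta S(X^*)+\theta^2V/2\}=o_p(1).$$
On that event, the conditional second moment of this difference is $O_p(1)$, so its conditional mean is $o_p(1)$. Using (17) and letting $u$ increase, we obtain
$$E[e^{i\theta S(X^*)}|\mathcal A]=e^{-\theta^2V/2}+o_p(1).$$
Consider any subsequence along which $V$ converges in law, necessarily to some $V_\infty\in(0,\infty)$. By joint characteristic functions, $(S(X^*),V)$ converges in law to $(\sqrt{V_\infty}\,\mathcal Z,V_\infty)$, where $\mathcal Z$ is standard normal and independent of $V_\infty$. Hence $S(X_n)/\sqrt V\overset d\to N(0,1)$.

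*Step 5: conclusion.* By (11) and Steps 1–3,
$$\sum_{t\le n}\xi_t(X_n)=\sigma(X_n)(L\hat h)^{1/2}\{S(X_n)+o_p(1)\},\qquad\sum_{t\le n}K_t=\hat hN(X_n)\{1+o_p(1)\}.$$
In particular, $\hat f-f(X_n)=o_p(1)$. By (13), (14) and Step 2,
$$\sum_{t\le n}K_t^2(Y_t-\hat f)^2=L\hat h\{\sigma^2(X_n)V+o_p(1)\}.$$
The $t$-ratio therefore equals $S(X_n)/\sqrt V+o_p(1)$, which proves (a). Finally, $\widehat{se}=O_p((L\hat h)^{-1/2})\preceq2^{\kappa/2}\psi_n(s)$ by (9), which proves (b). Q.E.D.

**Proof of Theorem 2.** Suppose one of the inequalities fails for a sequence of fixed values $\kappa_j\uparrow\infty$. Choose increasing sample sizes $n^{(j)}$, with $\kappa_j\le\log\log n^{(j)}$, at which the corresponding supremum exceeds $\alpha$. Set $\kappa_n=\kappa_j$ for $n^{(j)}\le n<n^{(j+1)}$. This sequence contradicts Theorem 1. Q.E.D.

**Proof of Theorem 3.** Take $\zeta_t=(\eta_t,e_t)$, with $e_t$ standard normal and independent of the regressor. Unless stated otherwise, $\epsilon_t=e_t$ and $\sigma=1$. By Lemma 1 and (2), for every $t$ and $b$,
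$$E\,\#\{t'\ne t:|X_{t'}-X_t|\le2b\}\le CLb.\tag{18}$$

Let $\varphi$ be smooth and supported in $[0,1]$, with $0\le\varphi\le1$ and $\varphi=1$ outside a subset of $[0,1]$ of measure $\varsigma/4$. With independent uniform signs $\omega_j$, put
$$f_\omega(x)=\vartheta\sum_j\omega_j\varphi(x/b-j).$$
If $\vartheta=cb^s$, $b\le1$ and $c$ is small, then $f_\omega\in\Sigma(r)\cap\Sigma(s)$. The density of $X_n$ has total variation at most $C$. So, as $b\to0$, we have $|f_\omega(X_n)|=\vartheta$ with probability at least $1-\varsigma/4-o(1)$.

(a) Take $b=L^{-1/(2s+1)}$ and $\vartheta=cb^s$. Given the regressors, reverse the sign of the bump whose bin contains $X_n$. This preserves the law of $\omega$. In total variation, it changes the law of the responses by at most $\vartheta$ times the square root of the number of observations in that bin. By (18), this has mean at most $\vartheta(1+CLb)^{1/2}\le Cc$.

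Averaging over $\omega$, the interval therefore contains both $f_\omega(X_n)$ and $-f_\omega(X_n)$ with probability at least $1-2\alpha-Cc-o(1)$. This gives (1) for small $c$.

(b) Take $b=(nL)^{-1/(4r+1)}$. First let $r\ge1/2$, so that $Lb\ge1$, and put $\vartheta=cb^r$. Let $\nu_j$ be the number of observations in bin $j$. Given the regressors, the chi-squared divergence of the mixture from the model $f=0$ is at most
$$\prod_j\cosh(\vartheta^2\nu_j)-1\le\exp\Big(\frac{\vartheta^4}2\sum_j\nu_j^2\Big)-1 .$$
By (18), the exponent has mean at most $C\vartheta^4nLb=Cc^4$. For small $c$, the two laws of the data are thus within $\varsigma/2$ in total variation.

Under the mixture, $\mathcal C_n$ contains a point of modulus $\vartheta$ with probability at least $1-\alpha-\varsigma/4-o(1)$. Under $f=0$, it contains zero with probability at least $1-\alpha-o(1)$. Hence (1) holds at $f=0$.

For $r<1/2$, use instead $\varphi(x)=\cos(\pi x/2)1\{|x|\le1\}$, for which $\sum_j\varphi(x-j)^2=1$. Take $\vartheta=cb^r/\sqrt{\log n}$, and let the $\omega_j$ be standard normals clipped at $\pm2\sqrt{\log n}$. Then $f_\omega\in\Sigma(r)$ for small $c$. At most $2n$ coefficients affect the data, so the clipping can be ignored at a cost of $o(1)$.

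Given the regressors, the mixture is then centered Gaussian with variances $1+\vartheta^2$. Its off-diagonal covariances are at most $\vartheta^21\{|X_t-X_{t'}|\le2b\}$. By (18), their squares have a sum with mean at most $C\vartheta^4nLb\to0$. When this sum is at most $1/4$, it bounds the Kullback–Leibler divergence from the model $f=0$, $\sigma^2=1+\vartheta^2$. So the total variation distance tends to zero. Under the mixture, $|f_\omega(X_n)|\ge\varsigma\vartheta$ with probability at least $1-\varsigma-o(1)$. We conclude as before.

(c) Let $\vartheta=c(1-\rho)=c/R^2$ and $Y_t=\vartheta X_t+e_t$. One representation of these data has $f(x)=\vartheta x$ and error $e_t$. Another has $f=0$, constant $\sigma$, and
$$\sigma\epsilon_t=e_t+\vartheta\sum_{j\ge0}\rho^j\eta_{t-j}.$$
Since $\vartheta\sum_j\rho^j=c$, both satisfy Assumption 2 for small $c$. Thus $\mathcal C_n$ contains both $0$ and $\vartheta X_n$ with probability at least $1-2\alpha-o(1)$. The density of $X_n$ is at most $C/R$, and (1) follows.

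(d) Compare $f=0$ with a single bump at $x$, of width $b=L^{-1/(2r+1)}$ and height $cb^r$. By Lemma 1 and (2), the expected number of observations under the bump is at most $CLb$. The total variation distance is therefore at most $Cc$. Under $f=0$, the interval contains both $0$ and $cb^r$ with probability at least $1-2\alpha-Cc-o(1)$. Q.E.D.

**Proof of Theorem 4.** (a) The condition $\beta\le2r/(2r+1)$ is equivalent to $(1+\beta)r/(4r+1)\ge\beta/2$. If it holds, then $r\ge1/2$ and $\beta\le2/3$. So $\tau$ grows polynomially, and the last two terms of $\psi_n(s)$ are $O(L^{-1/2})$. Theorem 2 gives attainability, with one interval for all $s\in[r,p]$.

If the condition fails, then for large $s$ the bound in Theorem 3(b) exceeds $L^{-s/(2s+1)}$ by a power of $n$. Taking $\alpha=\varsigma=1/5$ rules out attainability.

(b) Sufficiency follows from Theorem 2 with $p\ge s$. For necessity, suppose $\ell_n/\psi_n(s)\to0$ along a subsequence. Pass to a further subsequence on which the same term of $\psi_n(s)$ is always the largest. The third term can be the largest only if $1-\rho\ge1/n$, because otherwise $R=L=\sqrt n$. The proof of Theorem 3 applies along subsequences, and the corresponding part, with $\alpha=\varsigma=1/5$, rules out attainability. Q.E.D.

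## REFERENCES

Bandi, F. M., Corradi, V. and Wilhelm, D. (2011). Data-driven Bandwidth Selection for Nonparametric Nonstationary Regressions. Working paper.

Bandi, F. M., Corradi, V. and Wilhelm, D. (2016). Possibly Nonstationary Cross-Validation. cemmap Working Paper CWP11/16.

Baraud, Y. (2004). Confidence Balls in Gaussian Regression. *The Annals of Statistics* **32** 528–551.

Cai, T. T. and Low, M. G. (2006). Adaptive Confidence Balls. *The Annals of Statistics* **34** 202–228.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive Confidence Bands for Nonparametric Regression Functions. *Journal of the American Statistical Association* **109** 1054–1070.

Delattre, S. and Gaïffas, S. (2011). Nonparametric Regression with Martingale Increment Errors. *Stochastic Processes and their Applications* **121** 2899–2924.

Duffy, J. A. (2020). Asymptotic Theory for Kernel Estimators under Moderate Deviations from a Unit Root, with an Application to the Asymptotic Size of Nonparametric Tests. *Econometric Theory* **36** 559–582.

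Giné, E. and Nickl, R. (2010). Confidence Bands in Density Estimation. *The Annals of Statistics* **38** 1122–1170.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Hall, P. and Horowitz, J. (2013). A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions. *The Annals of Statistics* **41** 1892–1921.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric Confidence Set Estimation. *Mathematical Methods of Statistics* **12** 410–428.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric Estimation in a Nonlinear Cointegration Type Model. *The Annals of Statistics* **35** 252–299.

Lee, Y. and Barber, R. F. (2021). Distribution-Free Inference for Regression: Discrete, Continuous, and in Between. *Advances in Neural Information Processing Systems* **34**.

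Li, K.-C. (1989). Honest Confidence Regions for Nonparametric Regression. *The Annals of Statistics* **17** 1001–1008.

Low, M. G. (1997). On Nonparametric Confidence Intervals. *The Annals of Statistics* **25** 2547–2554.

McLeish, D. L. (1974). Dependent Central Limit Theorems and Invariance Principles. *The Annals of Probability* **2** 620–628.

Picard, D. and Tribouley, K. (2000). Adaptive Confidence Interval for Pointwise Curve Estimation. *The Annals of Statistics* **28** 298–335.

Robins, J. and van der Vaart, A. (2006). Adaptive Nonparametric Confidence Sets. *The Annals of Statistics* **34** 229–253.

Salem, R. and Zygmund, A. (1954). Some Properties of Trigonometric Series Whose Terms Have Random Signs. *Acta Mathematica* **91** 245–301.

Wang, Q. and Phillips, P. C. B. (2009). Structural Nonparametric Cointegrating Regression. *Econometrica* **77** 1901–1948.

Wang, Q. and Phillips, P. C. B. (2023). Optimal Bandwidth Selection in Nonlinear Cointegrating Regression. *Econometric Theory* **39** 1325–1337.
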